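# The Price of Delay Jitter in Decentralized Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DT-GO algorithm of Ortega and Jafarkhani optimizes over a directed network without knowing out-degrees, and constant link delays do not affect the leading term of its convergence rate. We ask what happens when the delays change from round to round. We show that no sequence of bounded delays biases the algorithm: it converges at rate $K^{-1/2}$ in $K$ rounds, for convex and non-convex objectives. However, the leading term of the round complexity is multiplied by a factor $\Lambda$. For delays at most $B$, singular value gap $\gamma$, and largest correction weight $\chi$, we prove $\Lambda=O(B^2(1+\ln\chi)/\gamma)$. This bound is sharp in all three parameters once $\chi\ge(2B)^6$. For doubly stochastic weights, the worst case is $B/\gamma$ up to a factor $\ln 2B$. On a directed ring, isolated packet losses suffice to remove the entire linear speedup. Damping the gossip step restores it on every network.

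**Index Terms.** Decentralized optimization, directed graphs, time-varying delays, linear speedup, lower bounds.

## I. Introduction

Sensor networks, robot teams and collaborative learning systems must often fit one model to data held by $N$ separate nodes. Node $n$ samples gradients of its own cost $f_n:\mathbb R^d\to\mathbb R$, and the network minimizes

$$f(x)=\frac1N\sum_{n=1}^N f_n(x). \tag{1}$$

Over one-way links, a node can average the models it hears, but it may not know who hears it. The gossip matrix is then only row-stochastic, and it weights the nodes by its Perron vector $\pi$. DT-GO [1] learns $\pi$ in a warm-up phase and afterwards multiplies the gradients of Node $n$ by $1/(N\pi_n)$. With gradient variance $\sigma^2$, the leading term of its round complexity for accuracy $\epsilon$ is proportional to $\sigma^2/(N\epsilon^2)$. The factor $1/N$ is called linear speedup.

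The analysis in [1] covers constant delays, modeled by virtual nodes, and time-varying matrices that share one Perron vector. Changing a delay changes the Perron vector of the extended graph, so time-varying delays, or *jitter*, are not covered. Does a correction that is computed once remain valid under jitter, and does linear speedup survive?

### A. Previous work

Perron rescaling goes back to [2]. For static row-stochastic networks, Liang et al. [3] obtain near-optimal non-convex rates. In their lower bound, the logarithm of the skewness of $\pi$ divided by a spectral gap multiplies only the $1/K$ term. We show that jitter moves this kind of factor into the leading term of DT-GO. Other row-stochastic protocols handle changing graphs with inner gossip loops [4], or delays with gradient tracking [5].

Consensus under bounded delays is classical [6], [7]. For averaging of stale models on undirected graphs, Wu et al. [8] show that deterministic convex methods reach their delay-free fixed points. Zhou and Pu [9] prove a non-convex stochastic rate of $K^{-1/3}$ for a related method, in a model that also allows idle nodes. The delay-tolerant directed methods in [10], [11] use out-degrees and extra variables.

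The closest work is by Wang et al. [12]. They show that stochastic Push-Pull can lose linear speedup when its *weights* change periodically. They also characterize its rate on a given periodic network by an effective node count. Our ratio $N/\Lambda$ is the analogue of that count, and Theorem IV.3 is the analogue of their lower bound. Here the weights never change, the delays need not be periodic, and the main task is to determine the worst case.

**Table I. Comparison with earlier stochastic results.**

| Work | Weights | What varies | Leading stochastic term |
|---|---|---|---|
| [1] | row-stochastic | matrices with a common Perron vector | linear speedup |
| [3] | row-stochastic | nothing | linear speedup |
| [9] | symmetric | delays and activations | $K^{-1/3}$ |
| [12] | row- and column-stochastic | weights, periodically | sharp for a given sequence |
| This work | row-stochastic | delays, arbitrarily | $K^{-1/2}$, with the worst case over all delays |

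### B. Contributions

- **Jitter causes no bias.** Under any bounded delays, DT-GO converges at rate $\sqrt{\Lambda\sigma^2/(NK)}$ for an explicit factor $\Lambda$. Data heterogeneity enters only a higher-order term.
- **We bound the price of jitter.** We prove $\Lambda\le C(B/\gamma)\min\{B(1+\ln\chi),\ \chi\ln 2B\}$.
- **The price is real.** The first bound is attained when $\chi\ge(2B)^6$, and the second is attained up to $\ln 2B$ when $\chi=1$. On the directed ring with $B=1$, the worst case is of order $N$.
- **The price can be avoided.** An explicit amount of damping brings $\Lambda$ arbitrarily close to one, with no extra communication.

### C. Organization

Section II gives the model. Section III defines and bounds $\Lambda$, and Section IV shows that it governs convergence. Section V constructs worst-case networks, and Section VI concludes. Longer proofs are in the appendices.

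### D. Notation

As in [1], $x_n^{[k]}$ belongs to Node $n$ and Round $k$. The norm $\|\cdot\|$ is Euclidean. For $g\in\mathbb R^N$, we write $\|g\|_p=(\sum_n\pi_n|g_n|^p)^{1/p}$, and we use the same symbol for operator norms. The inner product of $\|\cdot\|_2$ is $\langle\cdot,\cdot\rangle_\pi$. We treat $\pi$ as a row vector and set $\Pi=\mathbf 1\pi$. Vector and matrix inequalities are entrywise. The constants $c,C>0$ are universal.

## II. Algorithm and delay model

### A. Problem setup

**Definition 1 (Gossip matrix).** A gossip matrix is an irreducible row-stochastic $N\times N$ matrix $W$ with positive diagonal, where $N\ge2$.

Node $n$ hears Node $m$ when $W_{nm}>0$. Let $\pi$ be the probability vector with $\pi W=\pi$, and let $d_n=1/(N\pi_n)$. We describe the network by

$$\chi=\max_n d_n,\qquad \gamma=\min\{\|(I-W)g\|_2:\ \pi g=0,\ \|g\|_2=1\}.$$

We have $\chi\ge1$, with equality exactly when $W$ is doubly stochastic. The number $\gamma\in(0,2]$ is Chatterjee's singular value gap [13]. It is at least the gap $1-\|W-\Pi\|_2$ used in [3], and $\chi$ is at most the skewness $\max\pi/\min\pi$ used there.

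The time reversal $P_{mn}=\pi_nW_{nm}/\pi_m$ is the adjoint of $W$ for $\langle\cdot,\cdot\rangle_\pi$. It is row-stochastic, has the same $\pi$ and $\gamma$, and satisfies $\|P\|_p\le1$.

### B. Incorporating time-varying delays

**Definition 2 (Schedule).** Fix an integer $B\ge1$. A schedule is a family of delays $\ell_{nm}^{[k]}\in\{0,\dots,B\}$, $k\in\mathbb Z$, with $\ell_{nn}^{[k]}=0$. It is fixed independently of the gradient samples.

Let $g_n^{[k]}$ be a stochastic gradient of $f_n$ at $x_n^{[k]}$. For $k\ge0$, DT-GO computes

$$z_n^{[k]}=x_n^{[k]}-\eta d_n g_n^{[k]},\qquad x_n^{[k+1]}=\sum_m W_{nm}\,z_m^{[k-\ell_{nm}^{[k]}]}. \tag{2}$$

We set $x_n^{[k]}=x^{[0]}$ for $k\le0$ and $z_n^{[k]}=x^{[0]}$ for $k<0$. Constant delays give the virtual-node model of [1]. Iteration (2) also covers up to $B$ consecutive packet losses on a link, if the receiver reuses the last message it received.

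As in [1], we take $\pi$ as known after the warm-up. To protect the warm-up from jitter, nodes can number their warm-up messages, keep rebroadcasting them, and perform a step only when all its inputs have arrived. This reproduces the delay-free warm-up at most $B+1$ times more slowly.

## III. Gossip analysis

### A. The weight of a gradient

Unrolling (2) produces a random walk that runs backward in time. From $(n,k+1)$, it hops to $(m,k-\ell_{nm}^{[k]})$ with probability $W_{nm}$. By induction,

$$x_n^{[k]}=x^{[0]}-\eta\sum_{0\le j<k}\sum_m d_m\Pr\nolimits_{(n,k)}[\text{visit }(m,j)]\;g_m^{[j]}, \tag{3}$$

where the subscript is the starting point.

Start the walk at Round $K$ from a node drawn from $\pi$, and define

$$v_n^{[k]}=\frac{\Pr[\text{visit }(n,k)]}{\pi_n},\qquad h^{[k]}=\pi v^{[k]}\le1.$$

By (3), $g_n^{[k]}$ enters $\sum_m\pi_mx_m^{[K]}$ with coefficient $-\eta v_n^{[k]}/N$. We set

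$$H=\sum_{k=0}^{K-1}h^{[k]},\qquad V=\sum_{k=0}^{K-1}\frac1N\sum_n\big(v_n^{[k]}\big)^2,\qquad \Lambda=\frac{KV}{H^2}. \tag{4}$$

Thus $H$ measures accumulated descent and $V$ measures accumulated noise. Without delays, $v\equiv1$ and $\Lambda=1$. The walk visits at least one of any $B+1$ consecutive rounds, so

$$H\ge K/(4B)\qquad\text{for }K>B. \tag{5}$$

The *state* of the walk at Round $k$ is its first visit to a round $\le k$. The states form a Markov chain as $k$ decreases. Let $\pi_nu_n^{[k]}$ be the probability that the state at Round $k$ lies at Node $n$. Then $\pi u^{[k]}=1$ and $0\le u_n^{[k]}\le N\chi$. For $k>K$, we set $u^{[k]}=v^{[k]}=\mathbf 1$.

**Proposition III.1.** *For every schedule and every $k$:*

1. $u^{[k]}-u^{[k-1]}=(I-P)v^{[k]}$.
2. $v^{[k]}\le u^{[k]}\le\sum_{i=1}^{B+1}Pv^{[k+i]}$.
3. *There is a $\Delta$, depending only on $W$, such that $\big|\sum_{j\in\mathcal I}(v_n^{[j]}-h^{[j]})\big|\le\Delta$ for every node $n$ and every interval $\mathcal I$ of rounds.*

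*Proof.* If the walk visits Round $k$, the node of its state at Round $k-1$ is drawn from $W$, whatever the delay is. Otherwise the state does not change. Hence

$$u^{[k-1]}=Pv^{[k]}+\big(u^{[k]}-v^{[k]}\big), \tag{6}$$

which is Item 1. For $k<K$, the state at Round $k$ is reached by a hop from one of Rounds $k+1,\dots,k+B+1$. This gives Item 2, which is trivial for $k\ge K$.

The matrix $Z=(I-P+\Pi)^{-1}$ satisfies $Z(I-P)=I-\Pi$. So $v^{[j]}-h^{[j]}\mathbf 1=Z(u^{[j]}-u^{[j-1]})$. The sum in Item 3 telescopes, and we can take $\Delta=N\chi\|Z\|_\infty$. ∎

Item 3 explains the absence of bias. Delays decide *when* the gradients of a node count, but all nodes receive the same total weight, up to a constant. Items 1 and 3 use only irreducibility. They also hold on rounds $\le k_0$ for a walk with an arbitrary random state at Round $k_0$.

We also need the classical forgetting property [6], [7].

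**Proposition III.2.** *Consider two walks with arbitrary states at Round $k$. Their states at Round $j\le k$ are within total variation distance $O(\lambda^{k-j})$. The implied constant and $\lambda<1$ depend only on $W$ and $B$.*

*Proof.* Let $\tau=N(B+1)$, and let $\omega$ be the smallest positive entry of $W$. From any state at Round $k$, the walk can follow a shortest path to Node 1 and then take self-loops. It therefore visits $(1,k-\tau)$ with probability at least $\omega^\tau$. So the distance contracts by $1-\omega^\tau$ every $\tau$ rounds. ∎

### B. Case of periodic delays

If the schedule is periodic, the state observed once per period is a homogeneous Markov chain. Start it from its stationary law. Let $\bar h$ and $\bar v$ be the averages of $h^{[k]}$ and $\frac1N\sum_n(v_n^{[k]})^2$ over one period.

By Proposition III.2, for a walk started anywhere, the sums of these two quantities over the next $J$ rounds of the walk are

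$$\bar hJ+O(1)\qquad\text{and}\qquad\bar vJ+O(1), \tag{7}$$

uniformly in $J$ and in the starting point. Hence $\Lambda\to\Lambda_\infty:=\bar v/\bar h^2$ as $K\to\infty$.

For constant delays, the stationary $v^{[k]}$ does not depend on $k$, so Item 3 forces $v^{[k]}=\bar h\mathbf 1$. Thus $\Lambda_\infty=1$, in agreement with [1].

### C. Case of arbitrary delays

**Theorem III.3 (Price of jitter).** *For every gossip matrix, every schedule, and all $K\ge K_0(W,B)$,*

$$\frac VH\le\frac C\gamma\min\{B(1+\ln\chi),\ \chi\ln 2B\}.$$

*Consequently, by (5),*

$$\Lambda\le\frac{4CB}{\gamma}\min\{B(1+\ln\chi),\ \chi\ln 2B\}.$$

The proof is in Appendix B. The bound does not involve $N$. Networks with bounded $\chi$ and $1/\gamma$ therefore keep linear speedup, up to a factor that depends only on $B$.

On any other network, the nodes can damp their gossip step. Let $\Theta=\sum_{j\ge0}\|(I-P)P^j\|_\infty$, which is finite because $P^j\to\Pi$ geometrically.

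**Theorem III.4 (Damping).** *Let $0<\delta<1$ and $0<\alpha\le\delta/(B\Theta)$. If $W$ is replaced by $(1-\alpha)I+\alpha W$, which has the same $\pi$, then $\Lambda\le(1-\delta)^{-4}$ for every schedule and every $K$.*

*Proof.* Since $\Theta\ge\|I-\Pi\|_\infty\ge1$, we have $\alpha B\le\delta$. Write $P_\alpha=(1-\alpha)I+\alpha P$ and $r^{[k]}=u^{[k]}-v^{[k]}$. Skipping Round $k$ requires a hop between distinct nodes from one of Rounds $k+1,\dots,k+B$. Therefore

$$0\le r^{[k]}\le\alpha\sum_{i=1}^BPv^{[k+i]},$$

and $h^{[k]}=1-\pi r^{[k]}\ge1-\delta$.

Equation (6) becomes $u^{[k-1]}=P_\alpha u^{[k]}+(I-P_\alpha)r^{[k]}$, with $u^{[K]}=\mathbf 1$. By the binomial expansion,

$$\sum_{i\ge0}\|(I-P_\alpha)P_\alpha^i\|_\infty\le\sum_{j\ge0}\|(I-P)P^j\|_\infty\sum_{i\ge j}\binom ij\alpha^{j+1}(1-\alpha)^{i-j}=\Theta.$$

Unrolling the recursion shows that $v_{\max}=\sup_{n,k}v_n^{[k]}$ satisfies $v_{\max}\le1+\alpha B\Theta v_{\max}$. Thus $V\le K(1-\delta)^{-2}$, while $H\ge K(1-\delta)$. ∎

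## IV. Convergence analysis

**Assumption 1.** Each $f_n$ is $L$-smooth, and $f^\star=\inf f>-\infty$. Given the past, the gradients $g_1^{[k]},\dots,g_N^{[k]}$ are independent and unbiased, with variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 2.** There is a $\zeta$ such that $\|\nabla f_n(x)\|^2\le\zeta^2(1+f(x)-f^\star)$ for all $n$ and $x$.

By smoothness, Assumption 2 holds if every $f_n$ is bounded below, or if every $f_n$ is convex and $f$ has a minimizer. It also follows from the heterogeneity condition in [1, Assumption 3b].

In the next two theorems, fix $c_0>0$, let $0<\eta\le c_0/\sqrt K$, and let $K$ be sufficiently large. The threshold on $K$ and the constant in $O(1/K)$ depend on $c_0$, $W$, $B$ and the problem constants, but not on the schedule.

### A. Convex case

**Theorem IV.1.** *Suppose that Assumption 1 holds, every $f_n$ is convex, and $x^\star$ minimizes $f$. Let $R=\|x^{[0]}-x^\star\|$. Then every node $n$ satisfies*

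$$\frac1H\sum_{k=0}^{K-1}h^{[k]}\big(\mathbb Ef(x_n^{[k]})-f^\star\big)\le\frac{2R^2}{\eta H}+\frac{2\eta\sigma^2V}{NH}+O\!\left(\frac1K\right).$$

*For $\eta=(R/\sigma)\sqrt{N/V}$, the right side is $4R\sigma\sqrt{\Lambda/(NK)}+O(1/K)$.*

### B. Non-convex case

**Theorem IV.2.** *Suppose that Assumptions 1 and 2 hold, and let $F_0=f(x^{[0]})-f^\star$. Then every node $n$ satisfies*

$$\frac1H\sum_{k=0}^{K-1}h^{[k]}\,\mathbb E\|\nabla f(x_n^{[k]})\|^2\le\frac{4F_0}{\eta H}+\frac{2\eta L\sigma^2V}{NH}+O\!\left(\frac1K\right).$$

*For $\eta=\sqrt{2NF_0/(L\sigma^2V)}$, the right side is $\sqrt{32LF_0\sigma^2\Lambda/(NK)}+O(1/K)$.*

Both proofs are in Appendix C. The two step-sizes are $O(K^{-1/2})$, because Item 3 of Proposition III.1 and Cauchy–Schwarz give $V\ge(H-\Delta)^2/K$ for large $K$.

The schedule need not be known. Substituting (5) and Theorem III.3 before choosing $\eta$ gives the same rates, with $\Lambda$ replaced by its upper bound.

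### C. Tightness

**Theorem IV.3.** *Fix a gossip matrix, a periodic schedule, and $L,\sigma,F_0,R>0$. For all sufficiently large $K$ and every $\eta>0$, there is a convex quadratic problem on $\mathbb R^2$, identical at all nodes, that satisfies Assumptions 1 and 2 and has the following properties. From a starting point with $f(x^{[0]})-f^\star=F_0$,*

$$\min_{n,\ 0\le k\le K}\mathbb E\|\nabla f(x_n^{[k]})\|^2\ge\frac17\sqrt{\frac{LF_0\sigma^2\Lambda_\infty}{NK}}.$$

*From a starting point with $\|x^{[0]}-x^\star\|=R$,*

$$\min_{n,\ 0\le k\le K}\mathbb Ef(x_n^{[k]})-f^\star\ge\frac{R\sigma}{18}\sqrt{\frac{\Lambda_\infty}{NK}}.$$

The proof is in Appendix D. By this theorem, a lower bound on $\Lambda_\infty$ is a lower bound for DT-GO with every constant step-size.

## V. Worst-case networks

We describe schedules in the time $t=-k$ of the walk. A hop that starts at time $t$ with delay $\ell$ ends at time $t+1+\ell$.

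### A. The directed ring

**Theorem V.1.** *Let $W_{ii}=W_{i,i+1}=1/2$ for $i\in\mathbb Z_N$. There is a periodic schedule with $B=1$ and $\Lambda_\infty\ge N/72$. It can be produced by packet losses alone, with no link losing two consecutive packets.*

By Theorem IV.3, the ring then converges no faster than single-node SGD, up to a universal constant. Here $\chi=1$ and $\gamma=\sin(\pi/N)$, so Theorem III.3 shows that order $N$ is the worst case. The losses in the proof make a constant fraction of all gradient weight travel around the ring in a pulse of at most nine nodes.

*Proof.* Let $\varphi(i,t)\in(-8N,8N]$ be the residue of

$$7t-16i-\mathbf 1\{t\text{ odd}\}\pmod{16N}.$$

Give the hop from $(i,t)$ to Node $i+1$ delay one if $t$ is even and $\varphi(i,t)\le0$. All other delays are zero. No link is delayed in two consecutive rounds. So each delay amounts to losing one packet and reusing the previous one.

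Before reduction modulo $16N$, a hop changes $\varphi$ by one of two equally likely amounts:

| Position | Self-loop | Move |
|---|---|---|
| $t$ odd | $+8$ | $-8$ |
| $t$ even, $\varphi>0$ | $+6$ | $-10$ |
| $t$ even, $\varphi\le0$ | $+6$ | $-2$ |

Reduction does not increase $|\varphi|$. The expected change of $\varphi^2$ is therefore at most $64$ at odd times and at most $68-4|\varphi|$ at even times.

Let $H_e$ and $H_o$ be the expected numbers of visits at even and odd times in Rounds $0,\dots,K-1$. Each odd visit is followed by an even one, so $H_o\le H_e+1$. Since $\varphi^2$ is bounded, summing the expected changes gives

$$4\,\mathbb E\sum_{\text{even visits}}|\varphi|\le68H_e+64H_o+O(1)\le132H_e+O(1).$$

Hence the expected number of even visits with $|\varphi|<66$ is at least $H_e/2-O(1)\ge H/4-O(1)$.

At any given time, the values of $\varphi$ at different nodes differ by nonzero multiples of $16$. So at most nine nodes have $|\varphi|<66$. Cauchy–Schwarz gives

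$$V=N\sum_{i,\ 0\le k<K}\Pr[\text{visit }(i,k)]^2\ge\frac{N(H/4-O(1))^2}{9\lceil K/2\rceil}.$$

Letting $K\to\infty$ proves the claim. ∎

### B. Dependence on all parameters

**Theorem V.2.** *Let $B\ge1$ and $0<\gamma_0\le1/8$.*

1. *There are a doubly stochastic gossip matrix with $\gamma\ge\gamma_0$ and a periodic schedule with $\Lambda_\infty\ge cB/\gamma_0$.*
2. *For every $\chi_0\ge(2B)^6$, there are a gossip matrix with $\gamma\ge\gamma_0$ and $\chi\le\chi_0$, and a periodic schedule, with*
$$\Lambda_\infty\ge c\,\frac{B^2(1+\ln\chi_0)}{\gamma_0}.$$

The proof is in Appendix E. Together with Theorem III.3, it shows that for each fixed $B$ the worst case has order $(1+\ln\chi_0)/\gamma_0$, for all $\chi_0\ge1$.

## VI. Conclusions

The correction weights of DT-GO remain valid under arbitrary bounded jitter, but its linear speedup can be lost. The worst-case loss has order $B^2(1+\ln\chi)/\gamma$ on sufficiently unbalanced networks. On doubly stochastic networks it has order $B/\gamma$, up to a logarithm. Damping removes the loss from the leading term.

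We have not closed the logarithmic gap at $\chi=1$, or determined the exact dependence on $B$ for $1<\chi<(2B)^6$. Our higher-order constants rely on Proposition III.2 and can be exponential in $NB$, like the delay bound in [1]. Finally, the lower bounds concern the iterates of DT-GO with a constant step-size, and not all algorithms.

## Appendix A. Lemmas and remarks

**Lemma A.1.** *For every integer $p\ge2$ and every $g\in\mathbb R^N$,*
$$\|g-\Pi g\|_p\le\frac{4p}\gamma\|(I-P)g\|_p.$$

*Proof.* Let $J=\lceil4/\gamma\rceil$ and $\bar P=J^{-1}\sum_{j=0}^{J-1}P^j$. Since $(I-P)\bar P=(I-P^J)/J$, we have $\|\bar P-\Pi\|_2\le2/(J\gamma)\le1/2$. Thus $\|\bar P^p-\Pi\|_2\le2^{-p}$. Also $\|\bar P^p-\Pi\|_\infty\le2$. The Riesz–Thorin inequality $\|A\|_p\le\|A\|_2^{2/p}\|A\|_\infty^{1-2/p}$ gives $\|\bar P^p-\Pi\|_p\le1/2$.

We may assume $\pi g=0$. Telescoping and $\|P\|_p\le1$ give

$$\tfrac12\|g\|_p\le\|g-\bar P^pg\|_p\le p\,\frac{J-1}2\|(I-P)g\|_p\le\frac{2p}\gamma\|(I-P)g\|_p.\qquad∎$$

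As in [1], [14], our convergence proof follows an auxiliary sequence. The usual choice is

$$\tilde x^{[k]}=x^{[0]}-\frac\eta N\sum_{0\le j<k}\sum_nv_n^{[j]}g_n^{[j]}.$$

Under jitter, a single step of this sequence weights the nodes unequally. We therefore re-time the gradients so that every step is balanced, and we leave the noise where it is.

For $k\le K$, define $A_n(k)$ and $S(k)$ by $A_n(0)=S(0)=0$ and

$$A_n(k+1)-A_n(k)=v_n^{[k]},\qquad S(k+1)-S(k)=h^{[k]}.$$

Proposition III.1 gives $|A_n-S|\le\Delta$. For real $s<A_n(K)$, let $j_n(s)$ be the round $j$ with $A_n(j)\le s<A_n(j+1)$.

Put $D=(B+1)\lceil2\Delta\rceil$. The function $S$ grows by at least one in any $B+1$ rounds, so $A_n(k-D)\le S(k)-\Delta$. Also $S(k+1)-\Delta\le A_n(k+1)$. Therefore

$$S(k)-\Delta\le s<S(k+1)-\Delta\quad\Longrightarrow\quad k-D\le j_n(s)\le k. \tag{8}$$

Now define

$$G(s)=\frac1N\sum_n\nabla f_n\big(x_n^{[j_n(s)]}\big),\qquad \nu^{[k]}=\frac1N\sum_nv_n^{[k]}\big(g_n^{[k]}-\nabla f_n(x_n^{[k]})\big),$$

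$$y^{[k]}=x^{[0]}-\eta\int_{-\Delta}^{S(k)-\Delta}G(s)\,ds-\eta\sum_{0\le j<k}\nu^{[j]}.$$

Since $\frac1N\sum_nv_n^{[k]}\le\chi$, Assumption 1 gives

$$\sum_{k=0}^{K-1}\mathbb E\|\nu^{[k]}\|^2\le\sigma^2V/N\le\sigma^2\chi^2K. \tag{9}$$

For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma A.2 (Consensus distance).** *Let $0\le k\le K$, and suppose that*

$$\|\nabla f_n(x_n^{[j]})\|_{\rm rms}\le\Gamma\quad\text{for all }n\text{ and all }j<k. \tag{10}$$

*Then $\|x_n^{[j]}-y^{[k]}\|_{\rm rms}\le C_1\eta$ for all $n$ and $k-D\le j\le k$. The constant $C_1$ depends only on $W$, $B$, $\Gamma$ and $\sigma$.*

*Proof.* By (3) and Proposition III.2, the coefficients of $g_m^{[i]}$ in $x_n^{[j]}$ and $\tilde x^{[j]}$ differ by $O(\eta\lambda^{j-i})$. So $\|x_n^{[j]}-\tilde x^{[j]}\|_{\rm rms}=O(\eta(\Gamma+\sigma))$. Next, $\|\tilde x^{[j]}-\tilde x^{[k]}\|_{\rm rms}\le\eta D\chi(\Gamma+\sigma)$.

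Finally, $\tilde x^{[k]}$ and $y^{[k]}$ contain the same noise terms. They integrate $\nabla f_n(x_n^{[j_n(s)]})$ over $[0,A_n(k))$ and $[-\Delta,S(k)-\Delta)$, respectively. These intervals involve only rounds before $k$, and their symmetric difference has length at most $3\Delta$. Hence $\|\tilde x^{[k]}-y^{[k]}\|_{\rm rms}\le3\eta\Delta\Gamma$. ∎

**Lemma A.3 (Descent).** *Suppose that (10) holds, $k<K$, and $\eta L\le1/4$. Write $h=h^{[k]}$. Then*

$$\mathbb Ef(y^{[k+1]})\le\mathbb Ef(y^{[k]})-\frac{\eta h}2\mathbb E\|\nabla f(y^{[k]})\|^2+\frac{L\eta^2}2\mathbb E\|\nu^{[k]}\|^2+\frac{L^2C_1^2}2\eta^3h. \tag{11}$$

*In the convex case, with $e^{[k]}=\mathbb Ef(y^{[k]})-f^\star$,*

$$\mathbb E\|y^{[k+1]}-x^\star\|^2\le\mathbb E\|y^{[k]}-x^\star\|^2-\eta he^{[k]}+\eta^2\mathbb E\|\nu^{[k]}\|^2+2LC_1^2\eta^3h. \tag{12}$$

*Proof.* If $h=0$, then $y^{[k+1]}=y^{[k]}$. Otherwise $y^{[k+1]}=y^{[k]}-\eta h\bar G-\eta\nu^{[k]}$, where $\bar G$ is the mean of $G$ over the interval in (8). By (8), $\bar G$ and $y^{[k]}$ are determined before the samples of Round $k$ are drawn. So cross terms with $\nu^{[k]}$ have mean zero. Lemma A.2 gives

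$$\|\bar G-\nabla f(y^{[k]})\|_{\rm rms}\le LC_1\eta.$$

Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ now give (11). The term in $\|\bar G\|^2$ has a negative coefficient and is dropped.

For convex $f_n$,

$$\langle\nabla f_n(x),y-x^\star\rangle\ge f_n(y)-f_n(x^\star)-\tfrac L2\|x-y\|^2.$$

Averaging over $n$ and $s$ gives $\mathbb E\langle\bar G,y^{[k]}-x^\star\rangle\ge e^{[k]}-LC_1^2\eta^2/2$. Also $\mathbb E\|\bar G\|^2\le4Le^{[k]}+2L^2C_1^2\eta^2$. Expanding $\|y^{[k+1]}-x^\star\|^2$ gives (12). ∎

## Appendix B. Proof of Theorem III.3

**First bound.** We show that the weights, once smoothed over a window of $T$ rounds, cannot concentrate on few nodes. Let

$$p=2+\lceil2\ln\chi\rceil,\qquad T=\lceil16p(B+1)/\gamma\rceil,\qquad\phi_j=e^{-|j|/T},$$

and put $w^{[k]}=\sum_{j\in\mathbb Z}\phi_{j-k}v^{[j]}$. Item 1 of Proposition III.1 and summation by parts give

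$$(I-P)w^{[k]}=\sum_j(\phi_{j-k}-\phi_{j+1-k})u^{[j]}.$$

We have $|\phi_j-\phi_{j+1}|\le(e^{1/T}-1)\phi_j$ and $T\ge16(B+1)$. Item 2 therefore yields the entrywise bound

$$|(I-P)w^{[k]}|\le(e^{1/T}-1)(B+1)e^{(B+1)/T}Pw^{[k]}\le\frac{2(B+1)}TPw^{[k]}.$$

By Lemma A.1, $\|w^{[k]}-\Pi w^{[k]}\|_p\le\frac12\|w^{[k]}\|_p$, and so $\|w^{[k]}\|_p\le2\,(\pi w^{[k]})$. Since $1/N\le\chi\pi_n$ and $\chi^{2/p}\le e$,

$$\frac1N\sum_n(w_n^{[k]})^2\le\Big(\frac1N\sum_n(w_n^{[k]})^p\Big)^{2/p}\le\chi^{2/p}\|w^{[k]}\|_p^2\le4e\,(\pi w^{[k]})^2. \tag{13}$$

Let $\mathcal K$ be the set of multiples of $T$ in $[0,K)$. By non-negativity, $\sum_{j=k}^{k+T-1}(v_n^{[j]})^2\le e^2(w_n^{[k]})^2$. Also $\pi w^{[k]}\le\sum_j\phi_j\le3T$. Hence (13) gives

$$V\le12e^3T\sum_{k\in\mathcal K}\pi w^{[k]}=12e^3T\sum_jh^{[j]}\sum_{k\in\mathcal K}\phi_{j-k}.$$

The inner sum is always at most $4$. It is at most $2e^{-i/T}$ when $j$ is at distance $i\ge1$ from $\{0,\dots,K-1\}$. Thus $V\le48e^3T(H+T)$. For $K\ge4BT$, (5) gives $H\ge T$, so $V/H\le96e^3T\le CB(1+\ln\chi)/\gamma$.

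**Second bound.** We use a quadratic potential. It is inspired by the collision potential in [15] and the duality estimate in [16], which concern reversible dynamics. In this part, $O(1)$ depends only on $W$ and $B$.

Let $\theta=\gamma/2\le1$ and

$$Q=\theta\big((1+\theta)I-P\big)^{-1}=\theta\sum_{i\ge0}(1+\theta)^{-i-1}P^i.$$

The matrix $Q$ is row-stochastic, commutes with $P$, and satisfies $Q\ge(\gamma/4)I$ entrywise. Every $g$ decomposes as $g=Qg+\theta^{-1}(I-P)Qg$. The two summands have non-negative inner product, because $\|P\|_2\le1$. Consequently,

$$\langle g,Qg\rangle_\pi\ge\|Qg\|_2^2,\qquad\|Q-\Pi\|_2\le\theta/\gamma=1/2. \tag{14}$$

Let $J$ be the least positive integer with $J2^{-J}\le1/(8(B+1))$, so that $J\le C\ln2B$. Put $Y=Q+\dots+Q^J$. Then $Y(I-P)=\theta(I-Q^J)$. With $s^{[k]}=u^{[k]}+u^{[k-1]}$, Item 1 of Proposition III.1 gives

$$\|Yu^{[k]}\|_2^2-\|Yu^{[k-1]}\|_2^2=\theta\,\langle v^{[k]}-Q^Jv^{[k]},\,Ys^{[k]}\rangle_\pi.$$

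All sums below run over $0\le k<K$. The left side telescopes to $O(1)$, and $Ys^{[k]}\ge Qv^{[k]}$. Therefore

$$U:=\sum_k\langle v^{[k]},Qv^{[k]}\rangle_\pi\le\sum_k\langle Q^Jv^{[k]},Ys^{[k]}\rangle_\pi+O(1).$$

Write $Q^Jv^{[k]}=h^{[k]}\mathbf 1+(Q^{J-1}-\Pi)Qv^{[k]}$. Since $\pi Ys^{[k]}=2J$ and $\|Ys^{[k]}\|_2\le J\|Qs^{[k]}\|_2$,

$$U\le2JH+J2^{1-J}\sum_k\|Qv^{[k]}\|_2\|Qs^{[k]}\|_2+O(1).$$

By (14), $\sum_k\|Qv^{[k]}\|_2^2\le U$. By Item 2, $Qs^{[k]}$ is bounded entrywise by a sum of $2(B+1)$ time shifts of $PQv^{[k]}$. Hence $\sum_k\|Qs^{[k]}\|_2^2\le4(B+1)^2U+O(1)$.

Cauchy–Schwarz and the choice of $J$ now give $U\le2JH+U/2+O(1)$. Finally,

$$V\le\chi\sum_k\|v^{[k]}\|_2^2\le\frac{4\chi U}\gamma\le\frac{16\chi JH}\gamma+O(1).$$

By (5), the $O(1)$ term is absorbed for large $K$. ∎

## Appendix C. Proof of Theorems IV.1 and IV.2

Assumption 2 holds in both cases. Set

$$F_1=f(x^{[0]})-f^\star+1+Lc_0^2\sigma^2\chi^2/2,\qquad\Gamma=1+\zeta\sqrt{1+F_1},$$

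and let $C_1$ be the constant of Lemma A.2. Take $K$ so large that $\eta L\le1/4$, $LC_1\eta\le1$ and $L^2C_1^2\eta^3K\le2$ for all $\eta\le c_0/\sqrt K$.

We prove (10) for all $k\le K$ by induction. It holds for $k=0$ by Assumption 2. Suppose that it holds for $k$. Summing (11) over the earlier rounds and using (9) gives $\mathbb Ef(y^{[k]})-f^\star\le F_1$. By Assumption 2 and Lemma A.2,

$$\|\nabla f_n(x_n^{[k]})\|_{\rm rms}\le\zeta\sqrt{1+F_1}+LC_1\eta\le\Gamma.$$

So (10) holds for $k+1$.

We can now sum (11) and (12) over all rounds. By (9), they give, respectively,

$$\sum_kh^{[k]}\mathbb E\|\nabla f(y^{[k]})\|^2\le\frac{2F_0}\eta+\frac{\eta L\sigma^2V}N+O(\eta^2H),$$

$$\sum_kh^{[k]}e^{[k]}\le\frac{R^2}\eta+\frac{\eta\sigma^2V}N+O(\eta^2H).$$

To pass from $y^{[k]}$ to $x_n^{[k]}$, use Lemma A.2 and the smoothness inequalities

$$\|\nabla f(x)\|^2\le2\|\nabla f(y)\|^2+2L^2\|x-y\|^2,$$

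$$f(x)-f^\star\le2(f(y)-f^\star)+L\|x-y\|^2.$$

Dividing by $H$ and using $\eta^2\le c_0^2/K$ proves both theorems. ∎

## Appendix D. Proof of Theorem IV.3

**A scalar problem.** Let $g_m^{[j]}=\mu x_m^{[j]}+\xi_m^{[j]}$, with independent noises uniform on $\{-\sigma,\sigma\}$. Put $s=\eta\mu$. Start the walk at $(n,k)$, and consider its visits to Rounds $0,\dots,k-1$. Unrolling (2) gives

$$\mathbb E(x_n^{[k]})^2=b^2(x^{[0]})^2+\eta^2\sigma^2\sum_{m,j}(c_m^{[j]})^2,$$

where

$$b=\mathbb E\prod_{\text{visits }(m,j)}(1-sd_m),\qquad c_m^{[j]}=d_m\,\mathbb E\Big[\mathbf 1\{\text{visit }(m,j)\}\prod_{\substack{\text{visits }(m',j')\\ j<j'<k}}(1-sd_{m'})\Big].$$

We claim that there is an $s_0\in(0,1/\chi]$, depending only on $W$ and the schedule, such that for $s\le s_0$,

$$4s\bar hk\le1\ \Longrightarrow\ b\ge\frac12,\qquad\quad 4s\bar hk>1\ \Longrightarrow\ \sum_{m,j}(c_m^{[j]})^2\ge\frac{\bar v}{10Ns\bar h}. \tag{15}$$

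Let $a_m^{[j]}=d_m\Pr_{(n,k)}[\text{visit }(m,j)]$. By (7) and Item 3 of Proposition III.1, the sums over all nodes and over Rounds $k-J,\dots,k-1$ satisfy

$$\sum a=\bar hJ+O(1),\qquad\sum a^2=\bar vJ/N+O(1).$$

The inequality $\prod(1-sd)\ge1-s\sum d$ gives $b\ge1-s(\bar hk+O(1))$. This proves the first implication.

For the second, take $J=\lfloor1/(4s\bar h)\rfloor\le k$ and sum over these $J$ rounds. The same product inequality and the Markov property give

$$a_m^{[j]}-c_m^{[j]}\le s\sum_{m',\ j<j'<k}a_{m'}^{[j']}\,d_m\Pr\nolimits_{(m',j')}[\text{visit }(m,j)].$$

By Proposition III.2, $d_m\Pr_{(m',j')}[\text{visit }(m,j)]=a_m^{[j]}+O(\lambda^{j'-j})$. Using $c^2\ge a^2-2a(a-c)$, we obtain

$$\sum c^2\ge\sum a^2-2s\Big(\sum a\Big)\Big(\sum a^2+O(1)\Big)\ge\frac{\bar v}{8Ns\bar h}-O(1).$$

This proves (15) for small enough $s_0$.

**The instance.** Let

$$f_n(x)=\frac L2x_{(1)}^2+\frac\mu2x_{(2)}^2,\qquad\mu=\min\Big\{L,\frac1{4\eta\bar hK}\Big\},$$

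with the noise in the first coordinate only. Start from $(\sqrt{F_0/L},\sqrt{F_0/\mu})$ for the first claim, and from $(R,R)/\sqrt2$ for the second. Consider $x=x_n^{[k]}$. The case $k=0$ is immediate for large $K$, so let $k\ge1$.

If $\eta L>s_0$, then $c_n^{[k-1]}=W_{nn}d_n$ gives $\mathbb Ex_{(1)}^2\ge(s_0\sigma W_{nn}d_n/L)^2$. If $\eta L\le s_0$ and $4\eta L\bar hk\le1$, then (15) gives $\mathbb Ex_{(1)}^2\ge(x_{(1)}^{[0]})^2/4$. Neither bound depends on $K$ or $\eta$, so both cases imply the claims for large $K$.

In the remaining case, $\mu=1/(4\eta\bar hK)$ and $\eta\mu\le\eta L\le s_0$. Applying (15) to each coordinate gives

$$\mathbb Ex_{(1)}^2\ge\frac{\eta\sigma^2\bar v}{10NL\bar h},\qquad x_{(2)}^2\ge\frac14\big(x_{(2)}^{[0]}\big)^2.$$

For the two starting points, respectively,

$$\mathbb E\|\nabla f(x)\|^2\ge\frac{\eta L\sigma^2\bar v}{10N\bar h}+\frac{F_0}{16\eta\bar hK},\qquad\mathbb Ef(x)\ge\frac{\eta\sigma^2\bar v}{20N\bar h}+\frac{R^2}{64\eta\bar hK}.$$

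The arithmetic-geometric mean inequality completes the proof. ∎

## Appendix E. Proof of Theorem V.2

**The network.** We use a version of the winning streak chain [17]. Networks with a similar relation between size, gap and skewness appear in [3]. Take Nodes $0,\dots,N-1$, where $N=3N_0$, and let $0\le\rho\le1/4$. Define

$$W^0_{i,i+1}=1-\rho,\quad W^0_{i,0}=\rho\quad(i<N-1),\qquad W^0_{N-1,0}=1.$$

Then $\pi_i=\pi_0(1-\rho)^i$. We analyze $W^0$ first and add self-loops afterwards.

**The bunching phase.** Let $T=N_0B$, and let $\psi(i,t)\in\{0,\dots,T-1\}$ be the residue of $i-t$ modulo $T$. A bunching phase lasts $M$ rounds, with $t$ counted from its start. For $N_0\le i<2N_0$, the hop from $(i,t)$ to Node $i+1$ has delay $\min\{B,\psi(i,t)\}$. All other delays are zero.

Each of these hops replaces $\psi$ by $\max\{\psi-B,0\}$. After $N_0$ of them, $\psi=0$, and later forward hops preserve this. The only way to a Node $i\ge2N_0$ is the path $N_0,N_0+1,\dots,i$. So after the first $O(1)$ rounds of the phase, such a node is visited only at times $t\equiv i\pmod T$. In this appendix, $O(1)$ is independent of $M$ and of the law of the state in which the walk enters a phase.

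Let $H_b$ and $V_b$ be the sums in (4) over the phase. By Item 3 of Proposition III.1, each of the last $N_0$ nodes has total weight $H_b+O(1)$. This weight lies on at most $M/T+O(1)$ rounds. Since $H_b\ge M/(B+1)-1$, Cauchy–Schwarz gives, for large $M$,

$$V_b\ge\frac{N_0}N\cdot\frac{(H_b-O(1))^2}{M/T+O(1)}\ge\frac{TH_b^2}{4M}. \tag{16}$$

**Adding self-loops.** Suppose that a periodic schedule for $W^0$ satisfies

$$(\text{period})\cdot V/H^2\ge\Lambda_0 \tag{17}$$

over one period, for every entry law. The gossip matrix $W=(1-\delta)W^0+\delta I$ has the same $\pi$ as $W^0$, and its gap is $1-\delta$ times that of $W^0$. The ratio in (17) is continuous in $\delta$ and in the entry law, which ranges over a compact simplex. For small $\delta>0$, it is therefore at least $\Lambda_0/2$ for every entry law. Taking the stationary entry law gives $\Lambda_\infty\ge\Lambda_0/2$.

It thus suffices to prove (17) for $W^0$ and to show that its gap is strictly larger than $\gamma_0$.

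**Item 1.** Take $\rho=0$ and $N_0=\lfloor1/\gamma_0\rfloor$, and repeat the bunching phase. The matrix $W^0$ is doubly stochastic, with gap $2\sin(\pi/N)\ge4/N>\gamma_0$. By (16), condition (17) holds with $\Lambda_0=N_0B/4$.

**Item 2.** Take $\rho=2\gamma_0$ and $N_0=\lfloor\ln\chi_0/(6\rho)\rfloor$. The hypotheses give $N_0\ge\ln\chi_0/(24\gamma_0)$ and $\rho N_0\ge\ln(2B)-1/4\ge\ln B$. Since $\pi_0\ge1/N$,

$$\chi\le(1-\rho)^{-N}\le e^{6\rho N_0}\le\chi_0,\qquad\sum_{i\ge N_0}\pi_i\le(1-\rho)^{N_0}\le\frac1B. \tag{18}$$

To bound the gap, note that $((I-P)g)_i=g_i-g_{i-1}$ for $i\ge1$. Let $\pi g=0$ and $g'=g-g_0\mathbf 1$. Then $g'_0=0$, and $g'_i=g'_{i-1}+((I-P)g)_i$ for $i\ge1$. Using $\pi_i=(1-\rho)\pi_{i-1}$, we get

$$\|g'\|_2\le\sqrt{1-\rho}\,\|g'\|_2+\|(I-P)g\|_2.$$

Since $\|g\|_2\le\|g'\|_2$, the gap is at least $1-\sqrt{1-\rho}>\rho/2=\gamma_0$.

Alternate the bunching phase with a *slow phase* of $BM$ rounds, in which every hop between distinct nodes has delay $B$.

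In the bunching phase, only hops from Nodes $i\ge N_0$ can last more than one round. Item 3 of Proposition III.1 and (18) give

$$M\le H_b+B\sum_{i\ge N_0}\pi_iH_b+O(1)\le2H_b+O(1).$$

In the slow phase, each hop lasts at least $3B/4$ rounds in conditional expectation. The hops that start in this phase last at most $BM+B$ rounds in total. So the expected number of visits in the phase is at most $\frac43(M+1)$.

For large $M$, a whole period therefore has $H\le4H_b$. By (16),

$$(B+1)M\,\frac V{H^2}\ge\frac{(B+1)T}{64}\ge\frac{N_0B^2}{64}\ge c\,\frac{B^2(1+\ln\chi_0)}{\gamma_0}.$$

This is (17), and the proof is complete. ∎
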